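\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\A{\mathcal{A}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal methods for demand inversion in discrete choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many evaluations of the choice probabilities are needed to invert them, that is, to compute the gradient of a discrete choice prox-function. Consider an arbitrary mixture of generalized nested logit models of scale $\mu$, with utilities bounded by $R$, and let $\delta$ be the admissible mismatch of the shares. For many alternatives and polynomially accurate evaluations, the complexity is $R/\mu+\sqrt{R/(\mu\delta)}$ for deterministic methods and $R/\mu$ for randomized ones, up to logarithmic factors. Thus randomization gives an exponential speed-up: it yields a linear rate without any lower bound on the curvature. As an economic application, we show that no deterministic auctioneer clears markets essentially faster than a simple decentralized rule, whereas an auctioneer who runs random price experiments does.
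\end{abstract}

\section{Introduction}

An additive random utility model with $n$ alternatives is described by its surplus function $E$. The gradient $\nabla E(u)$ lists the choice probabilities at the utilities $u\in\R^n$. M\"uller, Nesterov and Shikhman \cite{mns} proposed the convex conjugate
\[
  E^*(q)=\sup_{u\in\R^n}\ \la q,u\ra-E(u)
\]
as a prox-function on the simplex $\Delta$, and derived a convexity parameter for generalized nested logit (GNL) models. The passage from utilities to probabilities is simple for these models. The way back is not: as they point out, $E^*$ is known explicitly only for the multinomial and the nested logit. We study the cost of the way back.

\begin{definition}[Demand inversion]\label{def:inv}
We are given $q\in\Delta$ and $R,\delta>0$, and we know that $\nabla E(\bar u)=q$ for some $\bar u$ with $\|\bar u\|_\infty\le R$. The model is accessible only by \emph{evaluations}: for any $u\in\R^n$ an oracle returns some $p\in\Delta$ with $\|p-\nabla E(u)\|_1\le\eta$. The task is to find $u$ with
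\begin{equation}\tag{I}\label{eq:I}
   \|\nabla E(u)-q\|_1\le\delta .
\end{equation}
The \emph{complexity} is the least number of evaluations that suffices in the worst case. A randomized method must succeed with probability at least $1/2$.
\end{definition}

Problem \eqref{eq:I} matters for two reasons.
\begin{itemize}
\item[(a)] It is the first-order oracle of the prox-function. A solution $u$ is a subgradient of $E^*$ at a point $\delta$-close to $q$, and $\la q,u\ra-E(u)$ approximates $E^*(q)$ within $\delta\|u-\bar u\|_\infty$.
\item[(b)] It is the inner loop of demand estimation \cite{blp,fg}, and it is the problem of clearing a market with supply $q$. For the multinomial logit of scale $\mu$, one exact step of
\[
   u^{(i)}\ \leftarrow\ u^{(i)}+\mu\ln\frac{q^{(i)}}{\nabla E(u)^{(i)}},\qquad i=1,\dots,n,
\]
solves it. For mixtures of logit models, which approximate all random utility models \cite{mt}, this step is iterated. This is the method of Berry, Levinsohn and Pakes \cite{blp}. For finite mixtures it is Sinkhorn's matrix scaling method \cite{bonnet}.
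\end{itemize}

For matrix scaling, the known bound on the number of Sinkhorn iterations is of order $R/(\mu\delta)$ \cite{dgk}. The accelerated method of Allen-Zhu, Li, Oliveira and Wigderson \cite{alow} needs $(R/\mu)\,\delta^{-2/3}$ iterations, up to logarithms. This is the best first-order bound we know that depends neither on the conditioning nor polynomially on $n$. Box-constrained Newton methods \cite{alow,cmtv} converge linearly, but they use Hessians, and a Hessian costs $n$ evaluations by finite differences. For general convex functions that are smooth in the maximum norm, acceleration is impossible in high dimension \cite{gn}, even with randomization \cite{dg}.

Our main result settles the complexity of \eqref{eq:I} for all mixtures of GNL models whose nest parameters are at least $\mu$. We call them mixed GNL models of scale $\mu$.

\begin{theorem}[Complexity of demand inversion]\label{th:main}
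Let $R\ge\mu$, $0<\delta<1/4$ and $n\ge 8(R/\mu)^3/\delta^2$. Let $\eta=\left(\frac{\mu\delta}{nR}\right)^C$, where $C$ is a sufficiently large absolute constant. Up to factors polylogarithmic in $\frac{nR}{\mu\delta}$ and an additive constant, the complexity of \eqref{eq:I} for mixed GNL models of scale $\mu$ is
\[
  \frac R\mu+\sqrt{\frac{R}{\mu\delta}}\quad\text{for deterministic methods,}\qquad
  \frac R\mu\quad\text{for randomized methods.}
\]
The upper bounds hold for all $n\ge2$. The lower bounds hold already for finite mixtures of multinomial logit models.
\end{theorem}

Section \ref{sec:model} collects the properties of the models. In Section \ref{sec:det} we give a deterministic scheme whose iteration count does not depend on $n$, and a lower bound that holds even for exact evaluations. In Section \ref{sec:rand} we give a randomized quasi-Newton scheme and show that it is optimal too. It relies on the sign pattern of $\nabla^2E$, which also underlies the convexity estimates of \cite{mns}. Remarks \ref{rem:det} and \ref{rem:rand} name the sources of the techniques. Section \ref{sec:econ} applies the results to price adjustment.

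{\bf Notation.} The components of $x\in\R^n$ are $x^{(1)},\dots,x^{(n)}$. We write $e_i$ for the coordinate vectors, $e$ for their sum, and $\Delta=\{p\ge0 \mid \la p,e\ra=1\}$. Products, squares, absolute values, exponentials and inequalities of vectors are taken componentwise. For symmetric matrices, $\|A\|$ is the spectral norm, $\la A,B\ra=\tr(AB)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. As in \cite{mns}, $\A$ is the set of symmetric matrices with nonpositive off-diagonal entries and zero row sums. Every $A=(a_{ij})\in\A$ satisfies
\begin{equation}\label{eq:lap}
   A=\sum_{i<j}|a_{ij}|\,(e_i-e_j)(e_i-e_j)^T\succeq0 .
\end{equation}
Finally, $f(u)=E(u)-\la q,u\ra$. This convex function is minimized by $\bar u$.

\section{Complexity of demand inversion}

\subsection{Mixed generalized nested logit models}\label{sec:model}

Up to an additive constant, the surplus function of a GNL model \cite{wk} with nests $\ell\in L$ is
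\begin{equation}\label{eq:gnl}
   \mu_0\ln\sum_{\ell\in L}e^{v_\ell/\mu_0},\qquad
   v_\ell=\mu_\ell\ln\sum_{i=1}^n\left(\sigma_{i\ell}\,e^{u^{(i)}}\right)^{1/\mu_\ell}.
\end{equation}
Here $\sigma_{i\ell}\ge0$, and every nest has a positive coefficient. We do not normalize the coefficients. Hence they also encode tastes, and a consumer may ignore some alternatives altogether.

\begin{definition}[Mixed GNL]
The surplus function $E$ of a \emph{mixed GNL model of scale $\mu$} is the expectation of \eqref{eq:gnl} over random parameters. Their distribution is arbitrary, provided that $\mu\le\mu_\ell\le\mu_0$ for all $\ell$ and that \eqref{eq:gnl} is integrable at $u=0$.
\end{definition}

With one nest and $\mu_\ell=\mu_0=\mu$ we get the mixed logit model $E(u)=\mu\,\E\ln\la W,\exp(u/\mu)\ra$, where $W\ge0$ is a random nonzero vector.

The substitution $E(u)\to E(\mu u)/\mu$ normalizes the scale. \emph{In the rest of Section 2 we therefore take $\mu=1$}, so that $R\ge1$ stands for $R/\mu$. We also assume $n\ge2$ and $0<\delta<1/4$.

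\begin{lemma}[Properties of $E$]\label{lem:prop}
The function $E$ is twice continuously differentiable, and for all $u,h\in\R^n$:
\begin{itemize}
\item[(P1)] $\nabla E(u)\in\Delta$, $\nabla^2E(u)\in\A$, and $\nabla^2E(u)\preceq\diag(\nabla E(u))$.
\item[(P2)] When $u$ is replaced by $u+h$, each component of $\nabla E$ and each off-diagonal entry of $\nabla^2E$ is multiplied by a factor between $e^{-8\|h\|_\infty}$ and $e^{8\|h\|_\infty}$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first the function \eqref{eq:gnl}. Let $w_\ell$ be the probability of the nest $\ell$, which is proportional to $e^{v_\ell/\mu_0}$, and let $\pi_\ell=\nabla v_\ell\in\Delta$. The gradient is $p=\sum_\ell w_\ell\pi_\ell\in\Delta$, and the Hessian is
\[
  \sum_\ell\frac{w_\ell}{\mu_\ell}\diag(\pi_\ell)
  -\sum_\ell\left(\frac1{\mu_\ell}-\frac1{\mu_0}\right)w_\ell\,\pi_\ell\pi_\ell^T-\frac1{\mu_0}\,pp^T .
\]
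Its row sums vanish because $\la p,e\ra=1$ identically. This gives (P1). Each of $w_\ell$ and $\pi_\ell^{(i)}$ changes by a factor between $e^{-2\|h\|_\infty}$ and $e^{2\|h\|_\infty}$. The entries in (P2) are sums of terms of equal sign with at most four such factors each. This gives (P2). The first and second derivatives are bounded by one, so we may differentiate under the expectation. Both properties are preserved by averaging.
\end{proof}

In particular, $E$ is convex, nondecreasing, and $1$-Lipschitz in the maximum norm. Our upper bounds use nothing about the model except (P1) and (P2).

\begin{lemma}[Estimates for $E$]\label{lem:loc}
For all $u,v,h\in\R^n$:
\begin{itemize}
\item[(L1)] $E(u+h)\le E(u)+\la\nabla E(u),h+h^2\ra$ if $\|h\|_\infty\le\frac1{12}$.
\item[(L2)] $e^{-8\|h\|_\infty}\nabla^2E(u)\preceq\nabla^2E(u+h)\preceq e^{8\|h\|_\infty}\nabla^2E(u)$.
\item[(L3)] $E(v)\ge E(u)+\la\nabla E(u),v-u\ra+\frac12\|\nabla E(v)-\nabla E(u)\|_1^2$.
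\end{itemize}
\end{lemma}

\begin{proof}
Since $e^{8/12}<2$, the Hessian is at most $2\diag(\nabla E(u))$ between $u$ and $u+h$ when $\|h\|_\infty\le\frac1{12}$. Taylor's formula gives (L1). The estimate (L2) follows from (P2) and \eqref{eq:lap}. For (L3), note that $u$ minimizes $\varphi=E-\la\nabla E(u),\cdot\ra$ and that $\la\nabla^2\varphi\,h,h\ra\le\|h\|_\infty^2$ by (P1). Hence
\[
 \varphi(u)\le\min_h\left\{\varphi(v)+\la\nabla\varphi(v),h\ra+\tfrac12\|h\|_\infty^2\right\}=\varphi(v)-\tfrac12\|\nabla\varphi(v)\|_1^2.\qedhere
\]
\end{proof}

\subsection{Deterministic methods}\label{sec:det}

\subsubsection{Upper bound}

We use a fast gradient scheme whose metric is weighted by the current choice probabilities. A quadratic correction of the test point compensates for the changes of this metric. Put
\[
  Z=[-2R,2R]^n,\qquad \alpha=\frac1{144}\min\left\{\frac1R,\sqrt{\frac\delta R}\right\},\qquad c=12\alpha^2 .
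\]
We shall repeatedly use $4cR\le\alpha$ and $12\alpha R\le\frac1{12}$.

\begin{center}
\begin{tabular}{|l|}
\hline
\multicolumn{1}{|c|}{\rule{0pt}{3ex}\bf Accelerated Scheme for (I)}\\[1ex] \hline
\rule{0pt}{3ex}Start with $y_0=z_0=s_0=0$. For $t=1,2,\dots$:\\[1ex]
{\bf 1.} Evaluate at $x_t=(1-\alpha)y_{t-1}+\alpha z_{t-1}-cz_{t-1}^2$, and call the answer $p_t$.\\[1ex]
{\bf 2.} Set $s_t=(1-\alpha)s_{t-1}+\alpha(p_t-q)$.\\[1ex]
{\bf 3.} Choose $z_t\in\arg\min_{z\in Z}\ \la s_t,z\ra+c\la p_t,z^2\ra$.\\[1ex]
{\bf 4.} Set $y_t=(1-\alpha)y_{t-1}+\alpha z_t$.\\[1ex]
\hline
\end{tabular}
\end{center}

All steps act componentwise, so an iteration costs one evaluation and $O(n)$ operations. We first locate a rest point of the scheme.

\begin{lemma}[Rest point]\label{lem:rest}
There is $z_*\in Z$ such that $x_*=z_*-cz_*^2$ and $p_*=\nabla E(x_*)$ satisfy
\begin{equation}\label{eq:vi}
   \la q-p_*,z-z_*\ra\le 2c\,\la p_*,z_*(z-z_*)\ra\quad\text{for all }z\in Z,
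\end{equation}
and $\|p_*-q\|_1\le\delta/2$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:vi} is a variational inequality with a continuous operator on a compact convex set. It has a solution by Brouwer's theorem. It says that $\nu=q-p_*-2cp_*z_*$ is an outer normal of $Z$ at $z_*$, so that $\la\nu,z_*\ra=2R\|\nu\|_1$. Since $\|x_*-z_*\|_\infty\le4cR^2\le R/2$ and $\|\bar u\|_\infty\le R$, we get
\[
  \frac R2\|\nu\|_1\le\la\nu,x_*-\bar u\ra
  =\la q-p_*,x_*-\bar u\ra-2c\la p_*z_*,x_*-\bar u\ra\le 2c\cdot2R\cdot\frac{7R}2 .
\]
The last step uses the monotonicity of $\nabla E$. Hence $\|p_*-q\|_1\le\|\nu\|_1+4cR\le32cR\le\delta/2$.
\end{proof}

\begin{theorem}[Deterministic upper bound]\label{th:du}
Let $\eta\le\frac{\alpha^2\delta^2}{224R}$. Then $x_t$ solves \eqref{eq:I} for all $t\ge\frac1\alpha\ln\frac{160R}{\alpha\delta^2}$. Hence the scheme needs
\[
   O\left(\left(R+\sqrt{R/\delta}\right)\ln\frac R\delta\right)
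\]
evaluations, independently of $n$.
\end{theorem}

\begin{proof}
Put $d_t=z_t-z_{t-1}$ and $\ell_t(v)=E(x_t)+\la p_t,v-x_t\ra$. The affine function $\ell_t$ is nondecreasing. For $z\in Z$ define
\begin{align*}
 U_t(z)&=E\left(y_t-cz^2+\tfrac c2(z-z_t)^2\right)-\la p_*,y_t\ra+\la s_t,z_*-z\ra, && t\ge0,\\
 V_t&=\ell_t\left(y_t-cz_t^2+\tfrac{(1-\alpha)c}2d_t^2\right)-\la p_*,y_t\ra+\la s_t,z_*-z_t\ra, && t\ge1.
\end{align*}
Further, put $V_0=E(0)$ and $V_*=E(x_*)-\la p_*,z_*\ra$.

\emph{Step 1: $U_t(z)\le V_t+\eta$ for all $z\in Z$.} For $t=0$ we have $U_0(z)=E(-cz^2/2)\le V_0$. Let $t\ge1$ and $d=z-z_t$. The argument of $E$ in $U_t(z)$ equals $x_t+h$, where
\[
  h=\alpha d_t-c\,d_t(z_t+z_{t-1})-\tfrac c2\,d\,(z+3z_t).
\]
Therefore
\[
  |h|\le\alpha\left(2|d_t|+|d|\right)\le\tfrac1{12}e,\qquad
  h^2\le5\alpha^2\left(d_t^2+d^2\right)\le\tfrac{(1-\alpha)c}2\left(d_t^2+d^2\right).
\]
By (L1), $E(x_t+h)\le\ell_t(x_t+h+h^2)+\eta$. By the optimality of $z_t$, we have $\la s_t,z_t-z\ra\le2c\la p_t,z_td\ra$. Together,
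\[
  U_t(z)\le\ell_t\left(x_t+h+h^2+2cz_td\right)-\la p_*,y_t\ra+\la s_t,z_*-z_t\ra+\eta .
\]
Since $z^2-2z_td=z_t^2+d^2$, the argument of $\ell_t$ equals $y_t-cz_t^2-\frac c2d^2+h^2$. This is at most $y_t-cz_t^2+\frac{(1-\alpha)c}2d_t^2$, and the claim follows.

\emph{Step 2: $V_t\ge V_*-\eta$.} By convexity of $E$ and $p_*\ge0$,
\[
  U_t(z_*)\ge E(x_*)+\la p_*,y_t-cz_*^2-x_*\ra-\la p_*,y_t\ra=V_* .
\]
It remains to apply Step 1.

\emph{Step 3: the recursion.} Write $z=z_{t+1}$ and $g=\|\nabla E(x_{t+1})-p_*\|_1$. We insert the updates of $y_{t+1}$ and $s_{t+1}$ into $V_{t+1}$, and move the term $\alpha\la p_{t+1},z_*-z\ra$ into the argument of $\ell_{t+1}$. This gives
\begin{align*}
 V_{t+1}={}&(1-\alpha)\left[\ell_{t+1}\left(y_t-cz^2+\tfrac c2(z-z_t)^2\right)-\la p_*,y_t\ra+\la s_t,z_*-z\ra\right]\\
 &+\alpha\left[\ell_{t+1}\left(z_*-cz^2\right)-\la p_*,z_*\ra+\la q-p_*,z-z_*\ra\right].
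\end{align*}
Both arguments of $\ell_{t+1}$ are within distance $5R$ of $x_{t+1}$ in the maximum norm. At the cost $5R\eta$ we may thus replace $\ell_{t+1}$ by the exact linearization $\ell$ of $E$ at $x_{t+1}$. The first bracket is then at most $U_t(z)$.

For the second bracket, write $z_*-cz^2=x_*+h$ with $h=c(z_*^2-z^2)$. We have $|h|\le\alpha|z-z_*|$ and $\|2h\|_\infty\le\frac1{12}$. By (L3), the inequality $\ell\le E$, and (L1) at $x_*$,
\[
  \ell(x_*+h)=\tfrac12\ell(x_*)+\tfrac12\ell(x_*+2h)\le E(x_*)-\tfrac14g^2+\la p_*,h+2h^2\ra .
\]
Moreover,
\[
  h+2h^2+2cz_*(z-z_*)=2h^2-c(z-z_*)^2\le0 .
\]
In view of \eqref{eq:vi}, the second bracket is at most $V_*-g^2/4$. With Step 1 we arrive at
\begin{equation}\label{eq:rec}
  V_{t+1}-V_*+\tfrac\alpha4\|\nabla E(x_{t+1})-p_*\|_1^2\le(1-\alpha)(V_t-V_*)+6R\eta .
\end{equation}

Finally, $V_0-V_*\le\|x_*\|_\infty+\|z_*\|_\infty\le5R$. Iterating \eqref{eq:rec} and using Step 2, we obtain
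\[
  \tfrac\alpha4\|\nabla E(x_t)-p_*\|_1^2\le5R(1-\alpha)^t+7R\eta/\alpha .
\]
For the stated $t$ and $\eta$ this gives $\|\nabla E(x_t)-p_*\|_1\le\delta/2$. Lemma \ref{lem:rest} completes the proof.
\end{proof}

\begin{example}[Matrix scaling]\label{ex:scal}
Let a nonnegative matrix $W$ have nonzero rows $W_j$, and let $r$ be a probability vector. Scaling $W$ to row sums $r$ and column sums $q$ is problem \eqref{eq:I} for $E(u)=\sum_jr^{(j)}\ln\la W_j,\exp(u)\ra$. An evaluation costs one product with $W$ and one with $W^T$, as does a Sinkhorn iteration. Up to logarithms, Theorem \ref{th:du} replaces the iteration bounds $R/\delta$ of \cite{dgk} and $R\delta^{-2/3}$ of \cite{alow} by $R+\sqrt{R/\delta}$.
\end{example}

\subsubsection{Lower bound}

The classical lower bounds hide a chain of coordinates by a rotation. Rotations do not preserve choice models. We hide a chain of groups of alternatives instead, and choose each group so that it looks average on all earlier queries.

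\begin{theorem}[Deterministic lower bound]\label{th:dl}
Let $n\ge R/\delta^2$. Every deterministic method that solves \eqref{eq:I} for all finite mixtures of logit models needs at least
\[
   \frac1{48}\min\left\{\frac1\delta,\sqrt{\frac R\delta}\right\}-2
\]
evaluations. This holds even if the oracle returns $\nabla E(u)$ and $E(u)$ exactly.
\end{theorem}

\begin{proof}
Let $m=\lfloor\frac1{48}\min\{1/\delta,\sqrt{R/\delta}\}\rfloor$. We may assume $m\ge2$, and we show that $m-2$ evaluations do not suffice. Denote the queries by $u_1,\dots,u_{m-2}$ and the output by $u_{m-1}$. Put $r=2m$, $b=n/r$ and $\gamma=4\delta$.

\emph{Step 1: the models.} Let $a_1,\dots,a_r\ge0$ be vectors with $\sum_ta_t=e$ and $\la a_t,e\ra=b$. We regard them as groups with fractional membership. With $x=\exp(u)$ and $Y_t=\la a_t,x\ra/b$, define
\[
  E(u)=\frac1r\sum_{t=1}^{r-1}\ln\frac{Y_t+Y_{t+1}}2+\frac1{2r}\left(\ln Y_1+\ln Y_r\right),
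  \qquad q=\frac{1-\gamma}n\,e+\frac\gamma b\,a_1 .
\]
This is a mixture of $r+1$ logit models. With the convention $Y_0=Y_1$ and $Y_{r+1}=Y_r$,
\begin{equation}\label{eq:grad}
  \nabla E(u)=\frac xn\sum_{t=1}^r\kappa_ta_t,\qquad \kappa_t=\frac1{Y_{t-1}+Y_t}+\frac1{Y_t+Y_{t+1}} .
\end{equation}
Since $r\gamma=8m\delta\le\frac16$, we have $\frac56\le nq^{(i)}\le\frac76$ for all $i$.

\emph{Step 2: every such model has a solution $\bar u$ with $\|\bar u\|_\infty\le R$.} Put $y_t=\ln Y_t$, and
\[
  \bar y=\frac1r\sum_{t=1}^ry_t,\qquad \sigma=\frac1{2r}\sum_{t=1}^{r-1}|y_t-y_{t+1}|,\qquad \phi=2r\gamma\le\frac13 .
\]
Jensen's inequality gives
\[
  E(u)=\bar y+\frac1r\sum_{t=1}^{r-1}\ln\cosh\frac{y_t-y_{t+1}}2\ge\bar y+\ln\cosh\sigma .
\]
It also gives $\la a_t,u\ra/b\le y_t$, whence $\la q,u\ra\le\bar y+\gamma(y_1-\bar y)\le\bar y+\phi\sigma$. Thus $f(u)\le f(0)=0$ implies $\ln\cosh\sigma\le\phi\sigma$. The ratio $(\ln\cosh\sigma)/\sigma$ is increasing. It exceeds $\phi$ at $\sigma=3\phi\le1$, because $\ln\cosh\sigma\ge\sigma^2/2-\sigma^4/12$. So $f(u)\le0$ implies $\sigma\le3\phi$ and
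\[
  \max_ty_t-\min_ty_t\le6r\phi=192m^2\delta\le R .
\]
The function $f$ is invariant under shifts along $e$, so we normalize $\min_ty_t=0$. On the normalized set $\{f\le0\}$ the sum $\la e,x\ra=b\sum_tY_t$ is bounded, and $\la q,u\ra\ge E(u)\ge0$. As $q>0$, this set is compact. Hence $f$ has a minimizer $\bar u$ in it, and $\nabla E(\bar u)=q$. At $\bar u$ we have $e^{-R}\le\kappa_t\le1$. By \eqref{eq:grad}, all components of $\bar u$ lie in $[\ln\frac56,\,R+\ln\frac76]$. This interval is shorter than $2R$, and a shift along $e$ proves the claim.

\emph{Step 3: the choice of the groups.} Put $x_0=e$, $x_s=\exp(u_s)$, and $\rho_s=e-a_1-\dots-a_s$. For $s=0,\dots,m-1$, as soon as $x_s$ is known, let $a_{s+1}$ be a vertex of the polytope
\[
  \left\{a\in\R^n\ \middle|\ 0\le a\le\rho_s,\quad \la a,x_l\ra=\frac{\la\rho_s,x_l\ra}{r-s}\ \text{ for } l=0,\dots,s\right\}.
\]
It is nonempty, since it contains $\rho_s/(r-s)$. Note that $a_1$, and hence $q$, is fixed before the first query. At the end we put $a_t=\rho_m/m$ for $t>m$.

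For fixed $l$, the ratio $\la\rho_s,x_l\ra/(r-s)$ is the same for $s=l,\dots,m$. Hence $\la a_t,x_l\ra$ is the same for all $t>l$. For $l=0$ this says $\la a_t,e\ra=b$. At the point $u_s$ it says
\begin{equation}\label{eq:flat}
   Y_{s+1}=\dots=Y_r,\qquad\text{and so}\qquad \kappa_t=1/Y_r\quad\text{for } t\ge s+2 .
\end{equation}
In \eqref{eq:grad} the later groups therefore enter only through their sum $\rho_{s+1}$. Thus $E(u_s)$ and $\nabla E(u_s)$ are determined by $a_1,\dots,a_{s+1}$. Each query can be answered at once, and all answers are exact for the final model.

\emph{Step 4: the mismatch.} The vertex $a_{s+1}$ has at most $s+1$ components strictly between their bounds. Hence at most $m(m+1)/2\le m^2$ components of $\rho_m$ lie outside $\{0,1\}$. Let $J$ be the support of $\rho_m$. At most $\la\rho_m,e\ra=n/2$ components of $\rho_m$ equal one, and $a_1$ vanishes there. Therefore
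\[
  \sum_{i\in J}q^{(i)}\le\frac{1-\gamma}2+\frac{2m^2}n .
\]
On the other hand, let $p=\nabla E(u_{m-1})$. By \eqref{eq:grad} and \eqref{eq:flat} with $s=m-1$,
\[
  \sum_{i\in J}p^{(i)}\ge\frac{\la\rho_m,x_{m-1}\ra}{nY_r}=\frac{mb}n=\frac12 .
\]
Since $p,q\in\Delta$ and $n\ge R/\delta^2\ge2m^2/\delta$, we conclude that $\|p-q\|_1\ge\gamma-4m^2/n\ge2\delta$.
\end{proof}

\begin{remark}[Related techniques]\label{rem:det}
The coupled term $\la p,z^2\ra$ is taken from Sherman's area-convex regularizer \cite{sherman}, which was applied to optimal transport in \cite{jst}. The potential $V_t$ is modeled on its Bregman distance, cf.\ \cite{cst}. For matrix scaling, an accelerated rate for the function value is already contained in \cite{alow}. The gain in Theorem \ref{th:du} concerns the mismatch. Theorem \ref{th:dl} follows the resisting oracle method \cite{ny} with a chain function as in \cite{nest}. Its vertex argument is the one familiar from discrepancy theory \cite{bf}.
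\end{remark}

\subsection{Randomized methods}\label{sec:rand}

\subsubsection{Learning the Hessian}

By \eqref{eq:lap}, the Hessian is a nonnegative combination of fewer than $n^2$ known matrices of rank one. Linear functions of it can therefore be estimated by $O(\ln n)$ random probes. We need two standard facts.
\begin{itemize}
\item[(F1)] The Golden--Thompson inequality \cite{bhatia}: $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$.
\item[(F2)] Random projections \cite{ach}: if $a\in\R^n$, $0<\tau\le\frac12$, and $g_1,\dots,g_m$ are independent and uniform on $\{-1,1\}^n$, then
\[
  \P\left(\left|\frac1m\sum_{l=1}^m\la g_l,a\ra^2-\|a\|_2^2\right|>\tau\|a\|_2^2\right)\le2e^{-m\tau^2/8}.
\]
\end{itemize}

The next lemma is a version of the matrix recovery method of \cite{jlmsst}. We prove it because we need it for inexact gradients in place of exact matrix-vector products.

\begin{lemma}[Learning the Hessian]\label{lem:learn}
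There is an absolute constant $C_0$ with the following property. Let $H=\nabla^2E(u)$ and $\gamma,\theta\in(0,1)$. Let a symmetric matrix $B$ with $B\succeq H$ and $B\succeq\gamma I$ be given, and let $\eta\le(\gamma/n)^{C_0}$. Then $O\left(\ln^2n\cdot\ln\frac n\theta\right)$ evaluations suffice to find $A\in\A$ such that, with probability at least $1-\theta$,
\[
   -\tfrac1{16}B\preceq A-H\preceq\tfrac1{16}B .
\]
\end{lemma}

\begin{proof}
Write $\hat A=B^{-1/2}AB^{-1/2}$, and let $\mathcal K=\{A\in\A\mid A\preceq B\}$. This set is compact and convex, it contains $H$, and $0\preceq\hat A\preceq I$ for $A\in\mathcal K$. Put
\[
  \tau=\frac1{128},\qquad T=\left\lceil\frac{\ln(2n)}{\tau^2}\right\rceil,\qquad m=\left\lceil\frac8{\tau^2}\ln\frac{2n^2T}\theta\right\rceil .
\]
We construct $A_1,\dots,A_T\in\mathcal K$ and return their average. Given $A_1,\dots,A_t$, define
\[
  S_t=\sum_{s=1}^t\left(\hat A_s-\hat H\right),\qquad P^\pm=e^{\pm\tau S_t},\qquad \Phi_t=\tr\left(P^++P^-\right)\ge2 .
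\]
Draw fresh vectors $g_1,\dots,g_m$ as in (F2), and let
\[
  z_l^\pm=e^{\pm\tau S_t/2}g_l,\qquad Q^\pm=\frac1m\sum_{l=1}^mz_l^\pm\left(z_l^\pm\right)^T .
\]

\emph{Step 1: approximating $Q^\pm$ by evaluations.} We may assume $\eta=(\gamma/n)^{C_0}$ and $\sqrt\eta\le\frac1{12}$. For $\|v\|_2=1$, take the difference of the answers at $u+\sqrt\eta\,v$ and at $u$, and divide it by $\sqrt\eta$. By (L2) and $\|H\|\le1$, this approximates $Hv$ with a Euclidean error of at most $2\sqrt\eta+(e^{8\sqrt\eta}-1)\le14\sqrt\eta$.

Let $X=\pm\tau S_t/2$, so that $\|X\|\le\Lambda:=\tau T/2=O(\ln n)$. By the above, one new evaluation gives any product $Xy$ with error at most $\zeta\|y\|_2$, where $\zeta=14\Lambda\sqrt\eta/\gamma$. Put $y_0=g_l$, and let $y_j$ be the computed value of $Xy_{j-1}/j$. By induction,
\[
  \|y_j\|_2\le\sqrt n\,\frac{(\Lambda+\zeta)^j}{j!},\qquad
  \left\|y_j-\frac{X^jg_l}{j!}\right\|_2\le\sqrt n\,\frac{(\Lambda+\zeta)^j-\Lambda^j}{j!}.
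\]
Hence $y_0+\dots+y_N$ approximates $z_l^\pm$ with error at most
\[
  \sqrt n\,\Big(e^\Lambda(e^\zeta-1)+\sum_{j>N}\Lambda^j/j!\Big).
\]
As $e^\Lambda$ is polynomial in $n$, this is at most $\xi=\tau e^{-\Lambda}/(3\sqrt n)$ for a suitable $N=O(\ln n)$ and a large absolute constant $C_0$. Let $\tilde Q^\pm$ be formed from these approximations. Since $\|z_l^\pm\|_2\le\sqrt ne^\Lambda$,
\begin{equation}\label{eq:num}
  |\la\tilde Q^\pm-Q^\pm,\hat A\ra|\le\xi\left(2\sqrt ne^\Lambda+\xi\right)\le\tau\quad\text{for all }A\in\mathcal K .
\end{equation}
We choose $A_{t+1}$ as a minimizer of $\la\tilde Q^+-\tilde Q^-,\hat A\ra$ over $A\in\mathcal K$. All rounds together take $2mNT+1$ evaluations, as claimed.

\emph{Step 2: the sampling error.} Let $v_{ij}=B^{-1/2}(e_i-e_j)$. In each round, condition on the past and apply (F2) to the vectors $e^{\pm\tau S_t/2}v_{ij}$. With probability at least $1-\theta$, in all rounds and for all $i<j$,
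\[
  |v_{ij}^T(Q^\pm-P^\pm)v_{ij}|\le\tau\,v_{ij}^TP^\pm v_{ij}.
\]
We assume this from now on. By \eqref{eq:lap}, each $\hat A$ with $A\in\mathcal K$ is a nonnegative combination of the matrices $v_{ij}v_{ij}^T$. Consequently,
\[
  |\la Q^\pm-P^\pm,\hat A\ra|\le\tau\la P^\pm,\hat A\ra\le\tau\tr P^\pm\quad\text{for all }A\in\mathcal K .
\]
With \eqref{eq:num}, the objective minimized by $A_{t+1}$ differs from $\la P^+-P^-,\hat A\ra$ by at most $2\tau\Phi_t$ on $\mathcal K$. Since $H\in\mathcal K$, the matrix $D=\hat A_{t+1}-\hat H$ satisfies $\la P^+-P^-,D\ra\le4\tau\Phi_t$.

\emph{Step 3: the potential.} As $\|D\|\le1$, we have $e^{\pm\tau D}\preceq(1+\tau^2)I\pm\tau D$. By (F1),
\[
  \Phi_{t+1}\le(1+\tau^2)\Phi_t+\tau\la P^+-P^-,D\ra\le(1+5\tau^2)\Phi_t .
\]
Thus $e^{\tau\|S_T\|}\le\Phi_T\le2ne^{5\tau^2T}$, and $\|S_T/T\|\le6\tau<\frac1{16}$. This is the assertion.
\end{proof}

\subsubsection{Upper bound}

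Lemma \ref{lem:learn} improves a given upper estimate of the Hessian. By (L2) the Hessian changes slowly, so one improvement per step is enough to track it. Fix a failure probability $\theta\in(0,1)$, and put
\[
  \lambda=\frac1{192R},\qquad \gamma=\frac{\lambda\delta^2}{8n},\qquad K=\left\lceil\frac1\lambda\ln\frac{8(R+n)}{\delta^2}\right\rceil .
\]

\begin{center}
\begin{tabular}{|l|}
\hline
\multicolumn{1}{|c|}{\rule{0pt}{3ex}\bf Quasi-Newton Scheme for (I)}\\[1ex] \hline
\rule{0pt}{3ex}Start with $u_0=0$ and $B_0=I$. For $k=0,\dots,K-1$:\\[1ex]
{\bf 1.} Evaluate at $u_k$, and call the answer $p_k$.\\[1ex]
{\bf 2.} Set $u_{k+1}=u_k+h_k$, where $h_k$ minimizes $\la p_k-q,h\ra+\la B_kh,h\ra$\\
\phantom{\bf 2.} subject to $\|h\|_\infty\le\frac1{12}$ and $\|u_k+h\|_\infty\le R$.\\[1ex]
{\bf 3.} Obtain $A$ from Lemma \ref{lem:learn} with $u_{k+1}$, $2B_k$, $\gamma$ and $\theta/K$.\\[1ex]
{\bf 4.} Set $B_{k+1}=A+\frac18B_k+\gamma I$.\\[1ex]
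\hline
\end{tabular}
\end{center}

\begin{theorem}[Randomized upper bound]\label{th:ru}
Let $\eta\le\left(\frac\delta{nR}\right)^C$ with a sufficiently large absolute constant $C$. Then $u_K$ solves \eqref{eq:I} with probability at least $1-\theta$. The number of evaluations is
\[
   O\left(R\cdot\ln^2n\cdot\ln^2\frac{nR}{\delta\theta}\right).
\]
\end{theorem}

\begin{proof}
For large $C$ we have $\eta\le(\gamma/n)^{C_0}$ and $\eta\le n\gamma$. The count of evaluations follows from Lemma \ref{lem:learn}. Write $H_k=\nabla^2E(u_k)$. Clearly $B_k\succeq\gamma I$. We claim that, as long as Step 3 of the scheme succeeds,
\begin{equation}\label{eq:inv}
   H_k\preceq B_k\preceq2H_k+\left(4^{-k}+2\gamma\right)I .
\end{equation}
For $k=0$ this follows from (P1). Assume it for $k$. By (L2), $\frac12H_k\preceq H_{k+1}\preceq2H_k\preceq2B_k$, so Lemma \ref{lem:learn} applies. If it succeeds, then
\[
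  H_{k+1}\preceq B_{k+1}\preceq H_{k+1}+\tfrac14B_k+\gamma I\preceq2H_{k+1}+\left(4^{-k-1}+2\gamma\right)I .
\]
Hence \eqref{eq:inv} holds for all $k$ with probability at least $1-\theta$. We assume this from now on.

Put $g=\nabla f(u_k)$ and $\Gamma_k=f(u_k)-f(\bar u)$. For $\|h\|_\infty\le\frac1{12}$, Taylor's formula and (L2) give
\[
  \la g,h\ra+\tfrac14\la H_kh,h\ra\le f(u_k+h)-f(u_k)\le\la g,h\ra+\la H_kh,h\ra .
\]
The vector $\bar h=(\bar u-u_k)/(24R)$ is feasible in Step 2 of the scheme, and so is $\bar h/8$. By the optimality of $h_k$, by \eqref{eq:inv}, and by the convexity of $f$,
\begin{align*}
  \Gamma_{k+1}-\Gamma_k&\le\la g,h_k\ra+\la B_kh_k,h_k\ra
   \le\tfrac18\la g,\bar h\ra+\tfrac1{64}\la B_k\bar h,\bar h\ra+\eta\\
  &\le\tfrac18\left(\la g,\bar h\ra+\tfrac14\la H_k\bar h,\bar h\ra\right)+n4^{-k}+n\gamma+\eta\\
  &\le\tfrac18\left(f(u_k+\bar h)-f(u_k)\right)+n4^{-k}+2n\gamma
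  \le-\lambda\Gamma_k+n4^{-k}+2n\gamma .
\end{align*}
Since $\Gamma_0\le2R$, iterating this inequality yields
\[
  \Gamma_K\le(1-\lambda)^K(2R+2n)+\frac{2n\gamma}\lambda\le\frac{\delta^2}2 .
\]
By (L3), $\|\nabla E(u_K)-q\|_1^2\le2\Gamma_K\le\delta^2$.
\end{proof}

In Example \ref{ex:scal}, this scales a nonnegative matrix that is accessible only through matrix-vector products. The number of products is $R$ times a polylogarithmic factor.

\subsubsection{Lower bound}

The factor $R$ cannot be avoided. At finite precision, an evaluation says nothing about alternatives whose utility is far below the best one.

\begin{theorem}[Randomized lower bound]\label{th:rl}
Let $0<\eta\le\frac14$ and $n\ge8R^3$. Every randomized method that solves \eqref{eq:I} for all logit models with probability at least $1/2$ needs at least $R/\ln(2n/\eta)-2$ evaluations.
\end{theorem}

\begin{proof}
Put $D=\ln(2n/\eta)>2$ and $r=\lfloor2R/D\rfloor\le R$. We may assume $r\ge2$, and we show that $k\le r/2-1$ evaluations do not suffice. Give each alternative $i$ an independent level $l_i$, uniform on $\{1,\dots,r\}$. Let
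\[
  E(u)=\ln\sum_{i=1}^n\exp\left(u^{(i)}-l_iD\right),\qquad q=e/n .
\]
The vector with components $(l_i-r/2)D$ is an exact solution of norm at most $R$.

Fix the random choices of the method, and treat its output as query number $k+1$. At the $t$-th query $u$ we disclose the levels of the $2r^2$ undisclosed alternatives with the largest $u^{(i)}$, or of all of them if fewer remain. Ties are broken by index. We also disclose all alternatives of level $t$. The answer consists of the logit probabilities among the alternatives disclosed so far.

The answers depend only on disclosed information. Hence, before the $t$-th query, the undisclosed levels are conditionally independent and uniform on $\{t,\dots,r\}$. Call the query \emph{good} if nothing remains undisclosed after it, or if one of the $2r^2$ selected alternatives has level $t$. A query is good with probability at least $1-e^{-2r}$. So all queries are good with probability at least $1-\frac r2e^{-2r}\ge\frac78$.

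After a good query, let $i$ be undisclosed and let $j$ be a selected alternative of level $t$. Then $u^{(i)}\le u^{(j)}$ and $l_i\ge t+1$, so $i$ has choice probability at most $e^{-D}$. The undisclosed alternatives thus have total probability at most $\eta/2$, and our answer has error at most $\eta$. We obtain an admissible oracle by answering exactly from the first query that is not good.

By Hoeffding's inequality, at least $3n/8$ alternatives have a level above $r/2$, with probability at least $1-e^{-n/32}\ge1-e^{-2}$. At most $2r^2(k+1)\le n/8$ of them are ever disclosed. So, with probability at least $\frac78-e^{-2}>\frac12$, the output gives total probability at most $\frac18$ to a set of at least $n/4$ alternatives. Its mismatch is then at least $\frac14>\delta$. Averaging over the random choices of the method, we find a model on which it fails with probability greater than $1/2$.
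\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The upper bounds are Theorems \ref{th:du} and \ref{th:ru}. Theorem \ref{th:rl} gives the term $R$ for both kinds of methods. If $\delta\le1/R$, Theorem \ref{th:dl} gives the term $\sqrt{R/\delta}$. If $\delta>1/R$, this term is smaller than $R$.
\end{proof}

\begin{remark}[Related techniques]\label{rem:rand}
Step 2 of the quasi-Newton scheme and its analysis follow the box-constrained Newton method \cite{alow,cmtv}. The recovery of a matrix in $\A$ from polylogarithmically many products, by successive improvement of a coarse estimate, is due to Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{jlmsst}. It builds on matrix multiplicative weights \cite{ak}. Theorem \ref{th:ru} joins these ideas into a method that uses inexact choice probabilities only. Theorems \ref{th:dl} and \ref{th:rl} show that the result cannot be derandomized or essentially improved. The disclosure of one level per query goes back to \cite{nem}.
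\end{remark}

\begin{remark}[Scope]
We count evaluations. Between them, the quasi-Newton scheme solves quadratic and semidefinite programs of polynomial size, so it is of interest when evaluations are the scarce resource. Theorem \ref{th:rl} needs $\eta>0$. We do not know whether the factor $R$ is necessary for randomized methods with exact real-valued answers.
\end{remark}

\section{Economic application}\label{sec:econ}

Consider a market for $n$ goods with fixed supply $q\in\Delta$. A unit mass of consumers chooses according to a mixed GNL model of scale $\mu$, whose parameters nobody knows. Let $u^{(i)}$ be the discount on good $i$ relative to its initial price. Assume that some clearing prices differ from the initial ones by at most $R$. In each period prices are posted and the aggregate demand $\nabla E(u)$ is observed exactly. We call the market \emph{$\delta$-cleared} if \eqref{eq:I} holds.

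In this setting the accelerated scheme is a decentralized rule. The seller of good $i$ keeps a moving average $s_t^{(i)}$ of the excess demand for this good. The target discount $z_t^{(i)}$ is proportional to the average excess supply per unit of current demand, subject to a cap. The posted discount follows this target gradually, with a small quadratic correction. No seller needs information about the other goods.

The quasi-Newton scheme needs an auctioneer. Between two price revisions, the auctioneer makes small random price changes in order to learn how the goods substitute for each other.

\begin{corollary}[Value of price experiments]
Fix $R/\mu\ge1$, let $\delta\to0$, and consider markets with $n=\lceil R/(\mu\delta^2)\rceil$ goods.
\begin{itemize}
\item[(i)] The decentralized rule $\delta$-clears every market in $O\left(\delta^{-1/2}\ln\frac1\delta\right)$ periods.
\item[(ii)] Every deterministic auctioneer needs $\Omega\left(\delta^{-1/2}\right)$ periods in some market, even with unlimited memory and computing power.
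\item[(iii)] An auctioneer who runs random price experiments $\delta$-clears every market in $O\left(\ln^4\frac1\delta\right)$ periods, with probability at least $1-\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:du}, Theorem \ref{th:dl}, and Theorem \ref{th:ru} with $\theta=\delta$.
\end{proof}

In the worst case, therefore, central coordination alone saves at most a logarithmic factor over independent sellers. Combined with random experiments, it saves an exponential one.

\end{document}
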